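# Inexact Proximal Langevin Sampling and Rare Events: A Critical Rényi Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehrhardt, Kuger and Schönlieb showed that proximal points of accuracy $\varepsilon$ add $O(\varepsilon)$ to the squared Wasserstein bias of the proximal gradient Langevin algorithm. We ask how far this guarantee extends to Rényi divergences, which control the probabilities of rare events. We study time-averaged laws in the limit of small step sizes, with a strongly convex smooth part of the potential.

For Gaussian targets we compute the exact worst-case Rényi bias of every order $q\ge2$, taken over all dimensions, covariances and admissible errors. The worst $\chi^2$-divergence is $2\varepsilon/(1-2\varepsilon)$ for $\varepsilon<1/2$ and is unbounded otherwise. However small $\varepsilon$ is, the bias is unbounded beyond a critical order, which is asymptotic to $\sqrt{\pi/(4\varepsilon)}$. Conversely, for every finite convex regularizer of at most quadratic growth, including total variation, we prove dimension-free bounds up to an order asymptotic to $1/\sqrt{2\varepsilon}$. In the worst case, certified errors therefore inflate a small probability $b$ to about $b^{1-\Theta(\sqrt\varepsilon)}$. Without time averaging, no nontrivial dimension-free bound holds even in total variation distance.

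**Keywords.** Langevin Sampling, Inexact Proximal Mapping, Rényi Divergence, Lower Bounds

**MSC codes.** 65C05, 65C40, 60G44, 49Q22

## 1 Introduction

Hypothesis tests and credible regions depend on small posterior probabilities. In imaging, such probabilities are often estimated with a proximal Langevin algorithm whose proximal points come from an inner solver. Ehrhardt, Kuger and Schönlieb [1] proposed stopping this solver when its duality gap falls below $\varepsilon$. If the smooth part of the potential is $\lambda_F$-strongly convex, they prove for step size $\gamma$ that

$$\mathcal W_2^2(\mu^K,\mu^*)\le(1-\lambda_F\gamma)^K\mathcal W_2^2(\mu^0,\mu^*)+\frac{\gamma\tilde C}{\lambda_F}+\frac{2\varepsilon}{\lambda_F}.\tag{1.1}$$

The last term depends neither on the dimension nor on the regularizer. A Wasserstein bound, however, gives no relative control of small probabilities. For that one needs the Rényi divergence

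$$\mathcal R_q(\mu,\mu^*)=\frac1{q-1}\log\int\Big(\frac{d\mu}{d\mu^*}\Big)^q d\mu^*,\qquad q>1,$$

which by Hölder's inequality yields

$$\mu(E)\le\big(e^{\mathcal R_q(\mu,\mu^*)}\mu^*(E)\big)^{1-1/q}.\tag{1.2}$$

For a Gaussian target, a constant error only shifts the mean, and in the limit of small steps it gives $\mathcal R_q\le q\varepsilon$ for every $q$. One might expect such a bound to hold for all admissible errors. We show that dimension-free bounds do hold up to orders of size $\varepsilon^{-1/2}$, and that none exists beyond.

Section 2 describes the setting. Section 3 constructs the worst errors for Gaussian targets and proves that they are optimal. Section 4 treats non-smooth targets and shows that time averaging is necessary.

### 1.1 Related Work

The analysis in [1] builds on [2, 3]. Later work on inexact proximal Langevin schemes [4, 5, 6] measures errors in norm. For uniformly bounded drift errors, Rényi and higher integrability estimates are given in [7, 8]. These do not yield bounds in terms of $\varepsilon$ alone. For a quadratic regularizer with Hessian $Q$, the drift error can have norm $\sqrt{2\varepsilon\|Q\|}$. For the $\ell^1$ norm, its supremum does not even tend to zero with $\varepsilon$.

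For Gaussian targets, the errors correspond to the critical drift perturbations studied for stochastic evolution equations. The associated weighted gradient estimate is known to be dimension-free in $L^p$ for $1<p<\infty$ and to fail for $p=\infty$; see Dolera and Priola [9] and their references. The closest result is due to Lu, Yang and Li [10]. They bound finite-time occupation densities in $L^2$ for small critical drifts by splitting the semigroup at its midpoint. Lemma 3.5 uses the same splitting, and our Gaussian upper bound for $q=2$ is a stationary counterpart of their estimate. We know of no earlier matching lower bound for the density, and of no exact result for $q>2$.

Square-root boundaries and parabolic cylinder functions come from Davis's sharp martingale inequalities [11]. Section 4 uses Wasserstein projections onto density constraints, whose structure was described in [12]. They act as a Calderón–Zygmund decomposition in an argument of Gehring type [13]. A related use of obstacle problems for dimension-free Riesz transform estimates is due to Ouyang, Spector and Stockdale; see [14].

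### 1.2 Contributions

Theorem 3.2 gives the exact worst-case Rényi bias of each order $q\ge2$ for Gaussian targets, for time-averaged laws in the small-step limit. The lower bound uses smooth, deterministic and time-independent inexact proximal maps, on problems that satisfy the assumptions of [1] with $\lambda_F=L=1$.

Theorem 4.1 gives nonasymptotic two-sided bounds on the time-averaged probability of every event, for finite convex regularizers of at most quadratic growth. In the strongly convex case, the two theorems determine the critical Rényi order of this larger class up to a factor that tends to $\sqrt{\pi/2}\approx1.25$ as $\varepsilon\to0$. We do not close that remaining gap.

## 2 The Inexact Algorithm and Its Limit Laws

### 2.1 Problem Formulation

The target $\mu^*$ has density $e^{-F-G}$ on $\mathbb R^d$, with the normalization constant absorbed into $F$. The following is assumed throughout.

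**Assumption 2.1.** $F$ is $\lambda_F$-strongly convex with $\lambda_F\ge0$, and $\nabla F$ is $L$-Lipschitz. $G:\mathbb R^d\to\mathbb R$ is convex, and $|G(x)|\le C(1+|x|^2)$ for some $C$.

This covers total variation, $\ell^1$ and quadratic regularizers, but not hard constraints.

### 2.2 The Inexact Sampling Scheme

Fix $\varepsilon>0$, put $c=\sqrt{2\varepsilon}$, and let

$$\partial_\varepsilon G(x)=\{y:\ G(x')\ge G(x)+\langle y,x'-x\rangle-\varepsilon\ \text{ for all }x'\}.$$

For $0<\gamma\le1/L$ and $X^0\sim\mu^0\in\mathcal P_2(\mathbb R^d)$, the algorithm of [1] is

$$Z^k=X^k-\gamma\nabla F(X^k)+\sqrt{2\gamma}\,\xi^k,\qquad Y^{k+1}:=\frac{Z^k-X^{k+1}}{\gamma}\in\partial_\varepsilon G(X^{k+1}).\tag{2.1}$$

Here $\xi^k\sim\mathrm N(0,I)$ is independent of everything computed up to $X^k$. The choice of $X^{k+1}$ may depend on the whole past, so warm starts are allowed. We write

$$\rho^k=\operatorname{Law}(Z^k),\qquad\bar\rho^K=\frac1K\sum_{k=0}^{K-1}\rho^k.$$

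Each $\rho^k$ has a bounded, positive density.

**Lemma 2.2.** The variables $X^k$, $Y^{k+1}$, $Z^k$ and $\nabla G(Z^k)$ have finite second moments. If $\lambda_F>0$ and the initial second moments are bounded, these moments are bounded uniformly in $k$ and $\gamma$.

*Proof.* Let $x^*$ minimize $F+G$, and let $y^*=-\nabla F(x^*)\in\partial G(x^*)$. Adding the two subgradient inequalities gives $\langle Y^{k+1}-y^*,X^{k+1}-x^*\rangle\ge-\varepsilon$. Hence

$$|X^{k+1}-x^*|^2\le|Z^k-x^*-\gamma y^*|^2+2\gamma\varepsilon.$$

Since $I-\gamma\nabla F$ is $(1-\gamma\lambda_F)$-Lipschitz,

$$\mathbb E|X^{k+1}-x^*|^2\le(1-\gamma\lambda_F)\,\mathbb E|X^k-x^*|^2+2\gamma(d+\varepsilon).$$

Testing $y\in\partial_\varepsilon G(x)$ at $x'=x+(1+|x|)y/|y|$ shows that $|y|\le C'(1+|x|)$. This handles the other variables. ∎

### 2.3 Limit Laws

The next definition removes the first two terms of (1.1) and isolates the effect of the errors.

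**Definition 2.3.** Let $\lambda_F>0$. A *limit law* is a weak limit of $\bar\rho^{K_n}$ along runs of (2.1) with $\gamma_n\to0$, $\gamma_nK_n\to\infty$ and bounded initial second moments.

By Lemma 2.2, every such sequence of runs has a limit law along a subsequence, and limit laws have finite second moments. Averaging the laws of $X^{k+1}=Z^k-\gamma Y^{k+1}$ gives the same limits. Limits as $\gamma\to0$ of stationary laws in $\mathcal P_2$ are included.

## 3 The Exact Worst Case for Gaussian Targets

We call $(F,G)$ a *Gaussian problem* if both functions are convex quadratics and $\lambda_F>0$. In this section $2\le q<\infty$ and $p=q/(q-1)\in(1,2]$. Norms of functions are taken with respect to $\mu^*$. For $f=d\mu/d\mu^*$ we have $\mathcal R_q(\mu,\mu^*)=\log\|f\|_q^p$.

### 3.1 Auxiliary Results on Hermite Functions

For $t,x\ge0$, let $U(t,x)=x^2-t$ if $p=2$, and otherwise let

$$U(t,x)=\frac1{\Gamma(-p)}\int_0^\infty\big(e^{-sx-s^2t/2}-1+sx\big)s^{-p-1}\,ds.$$

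Then $U$ is continuous, $U(0,x)=x^p$, and $U(r^2t,rx)=r^pU(t,x)$. We set $h_p(x)=U(1,x)$. In terms of the parabolic cylinder function, $h_p(x)=e^{x^2/4}D_p(x)$.

**Lemma 3.1.**

(i) The function $h_p$ is strictly increasing, $h_p(x)/x^p\to1$ as $x\to\infty$, and $h_p$ has a unique zero $z_p>0$. As $p\downarrow1$, we have $z_p\sim\sqrt{\pi/2}\,(p-1)$.

(ii) Nonnegative bounded random variables $S,N$ satisfy $\mathbb E\,U(S^2,N)\le U(\|S\|_p^2,\|N\|_p)$.

(iii) If $(N_t)_{0\le t\le T}$ is a nonnegative continuous martingale with $N_0$ and $\langle N\rangle_T$ bounded, then $\mathbb E\,U(\langle N\rangle_T,N_T)=\mathbb EN_0^p$.

*Proof.* The case $p=2$ is elementary, so let $p<2$. Then $\Gamma(-p)>0$, and

$$h_p(0)=\frac{2^{-p/2-1}\Gamma(-p/2)}{\Gamma(-p)}<0,\qquad h_p'(x)=\frac1{\Gamma(-p)}\int_0^\infty(1-e^{-sx-s^2/2})s^{-p}\,ds>0.$$

Also $h_p(x)/x^p=U(x^{-2},1)\to1$. As $p\downarrow1$ we have $\Gamma(-p)\sim1/(p-1)$. Thus $h_p(0)\sim-\sqrt{\pi/2}\,(p-1)$, and $h_p'\to1$ uniformly on $[0,1]$. This proves (i).

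Substituting $s\mapsto s/x$ shows that $h_p'(x)/x^{p-1}$ is decreasing. Hence $y\mapsto h_p(y^{1/p})$ is concave, and so is its perspective $(y_1,y_2)\mapsto U(y_1^{2/p},y_2^{1/p})$. Jensen's inequality gives (ii).

For (iii), Novikov's criterion gives $\mathbb Ee^{-sN_T-s^2\langle N\rangle_T/2}=\mathbb Ee^{-sN_0}$, and $\mathbb EN_T=\mathbb EN_0$. Now integrate in $s$. Fubini's theorem applies because the bracket in the definition of $U$ has modulus at most $\min\{s^2(x^2+t)/2,\,1+sx\}$. ∎

### 3.2 The Worst-Case Rényi Bias

**Theorem 3.2.** For all $\varepsilon>0$ and $2\le q<\infty$,

$$\sup\mathcal R_q(\mu,\mu^*)=\log\Lambda,\qquad\Lambda:=\sup_{b>\sqrt{2\varepsilon}}\frac{h_p(b)}{(b-\sqrt{2\varepsilon})^p}.\tag{3.1}$$

The supremum on the left runs over all Gaussian problems in all dimensions and over all their limit laws. It is finite if and only if $\sqrt{2\varepsilon}<z_p$. It does not change if we require $F(x)=|x|^2/2$ and let $X^{k+1}$ be a smooth function of $Z^k$ that does not depend on $k$.

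In particular, for $\chi^2=e^{\mathcal R_2}-1$,

$$\sup\chi^2(\mu,\mu^*)=\begin{cases}\dfrac{2\varepsilon}{1-2\varepsilon},&\varepsilon<1/2,\\[4pt]\infty,&\varepsilon\ge1/2.\end{cases}$$

The proof rests on four lemmata. Let $Q=\nabla^2G$ and $A=\nabla^2(F+G)$. After a rotation, $A=\operatorname{diag}(a_1,\dots,a_d)$. We use the coordinates $w=A^{1/2}(x-x^*)$, in which $\mu^*=\mathrm N(0,I)$. The Langevin generator and its semigroup become

$$\mathcal L=\sum_ja_j(\partial_j^2-w_j\partial_j),\qquad P_tg(w)=\mathbb E\,g\big(e^{-tA}w+(I-e^{-2tA})^{1/2}\xi\big).$$

Completing the square shows that the inclusion in (2.1) is equivalent to

$$Y^{k+1}=\nabla G(X^{k+1})-Q^{1/2}u^k\quad\text{for some }|u^k|\le c.\tag{3.2}$$

Put $\Theta=A^{-1/2}Q^{1/2}$. Since $Q\preceq A$, we have $\|\Theta\|\le1$.

**Lemma 3.3.** Let $\mu$ be a limit law. Let $\phi$ be smooth, with $\phi$, $\nabla\phi$ and $\nabla^2\phi$ of at most linear growth. Then

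$$\Big|\int\mathcal L\phi\,d\mu\Big|\le c\int|A\nabla\phi|\,d\mu.\tag{3.3}$$

Write $w^k=A^{1/2}(Z^k-x^*)$. If the runs use $u^k=u(w^k)$ for a fixed continuous function $u$, then

$$\int\big(\mathcal L\phi+\langle\Theta u,A\nabla\phi\rangle\big)\,d\mu=0.\tag{3.4}$$

*Proof.* By (2.1) and (3.2),

$$w^{k+1}=w^k+\gamma A(\Theta u^k-w^k)+\gamma^2A^{3/2}Y^{k+1}+\sqrt{2\gamma}A^{1/2}\xi^{k+1}.$$

For $\phi\in C_c^\infty$, Taylor expansion and Lemma 2.2 give, uniformly in $k$,

$$\mathbb E[\phi(w^{k+1})-\phi(w^k)]=\gamma\,\mathbb E\big[\mathcal L\phi(w^k)+\langle\Theta u^k,A\nabla\phi(w^k)\rangle\big]+O(\gamma^2).$$

Sum over $k<K$, divide by $\gamma K$ and pass to the limit. General $\phi$ are handled by smooth cutoffs and dominated convergence, since $\mu\in\mathcal P_2$. ∎

The next lemma shows that each individual problem has finite bias. The blow-up in Theorem 3.2 is a failure of uniformity.

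**Lemma 3.4.** Every limit law of a Gaussian problem has a density $f$ that lies in $L^r(\mu^*)$ for all $r<\infty$.

*Proof.* Let $\Psi$ be the standard normal distribution function. The function $\mathcal I=\Psi'\circ\Psi^{-1}$ is concave. Any $g$ with $0\le g\le1$ satisfies $|\mathbb E[\xi g(\xi)]|\le\mathcal I(\mathbb Eg(\xi))$, because indicators of half-spaces are extremal. Gaussian integration by parts therefore gives

$$|A\nabla P_tg|\le\omega(t)\,\mathcal I(P_tg),\qquad\omega(t)=\max_j\frac{a_j}{\sqrt{e^{2a_jt}-1}}\in L^1(0,\infty).$$

For such a $g$ in $C_c^\infty$, put $m(t)=\int P_tg\,d\mu$. By (3.3) and Jensen's inequality, $|m'|\le c\,\omega\,\mathcal I(m)$. Thus $|(\Psi^{-1}\circ m)'|\le c\,\omega$. Integrating over $(0,\infty)$ and approximating indicators in $L^1(\mu+\mu^*)$, we obtain

$$\mu(E)\le\Psi\big(\Psi^{-1}(\mu^*(E))+c\|\omega\|_{L^1}\big)\le C_\alpha\,\mu^*(E)^\alpha\qquad\text{for all }\alpha\in(0,1).$$

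So $f$ exists, and the choice $E=\{f>t\}$ gives $\mu^*(f>t)\le(C_\alpha/t)^{1/(1-\alpha)}$. ∎

**Lemma 3.5.** Let $0\le g\in C_c^\infty$, $\bar g=\int g\,d\mu^*$ and $\phi=\int_0^\infty(P_tg-\bar g)\,dt$. Then there is $s\ge\|A\nabla\phi\|_p$ with $\bar g^{\,p}\le U(s^2,\|g\|_p)$.

*Proof.* Let $(O_t)_{t\le0}$ be the stationary process with generator $\mathcal L$. Then $N_t=P_{-t}g(O_t)$ is a bounded nonnegative martingale with $N_{-\infty}=\bar g$ and $N_0=g(O_0)$. Its total quadratic variation is bounded and equals

$$S^2=\int_0^\infty|H_t|^2dt,\qquad H_t=(2A)^{1/2}\nabla P_tg(O_{-t}).$$

We have $\nabla P_{2t}g=e^{-tA}P_t\nabla P_tg$, so reversibility gives

$$A\nabla\phi(O_0)=2\int_0^\infty A\nabla P_{2t}g(O_0)\,dt=\mathbb E\Big[\int_0^\infty(2A)^{1/2}e^{-tA}H_t\,dt\ \Big|\ O_0\Big].$$

Since $\int_0^\infty2a_je^{-2a_jt}dt=1$, the Cauchy–Schwarz inequality in each coordinate bounds the norm of the inner integral by $S$. Hence $\|A\nabla\phi\|_p\le s:=\|S\|_p$.

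Apply Lemma 3.1(iii) on $[-T,0]$ and let $T\to\infty$. This gives $\bar g^{\,p}=\mathbb E\,U(S^2,N_0)$, and Lemma 3.1(ii) finishes the proof. ∎

We now construct the errors. Take

$$F(x)=\tfrac12|x|^2,\qquad G(x)=\tfrac12\sum_j(a_j-1)x_j^2,\qquad a_j>1.\tag{3.5}$$

By (3.2), every $u^k$ with $|u^k|\le c$ gives the admissible point

$$X_j^{k+1}=\frac{Z^k_j+\gamma\sqrt{a_j-1}\,u_j^k}{1+\gamma(a_j-1)}.\tag{3.6}$$

Its duality gap is $G(X^{k+1})+G^*(Y^{k+1})-\langle X^{k+1},Y^{k+1}\rangle=|u^k|^2/2\le\varepsilon$. So it also passes the stopping test of [1].

Call a bounded measurable field $v:\mathbb R^d\to\mathbb R^d$ *triangular* if $v_1$ is a positive constant and each $v_j$ depends only on $w_1,\dots,w_{j-1}$. Define

$$\Xi_v(w)=1+\langle v(w),w\rangle-c|v(w)|.$$

Let $\Upsilon$ be the supremum of $\|f\|_q$ over all limit laws generated by (3.5) and (3.6), with $u^k=u(w^k)$ and $u$ smooth.

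**Lemma 3.6.** If $\Upsilon<\infty$, then $\Upsilon\,\|\Xi_v\|_p\ge1$ for every triangular $v$ in every dimension.

*Proof.* Suppose first that $v_j\in C_c^\infty(\mathbb R^{j-1})$ for $j\ge2$. For large $n$ choose

$$a_j=n^j,\qquad u=c\,\frac v{|v|},\qquad\phi(w)=\sum_j\frac{w_jv_j(w)}{a_j}.$$

The field $u$ is smooth because $|v|\ge v_1>0$. By triangularity,

$$a_i\partial_i\phi=v_i+\sum_{j>i}n^{i-j}w_j\partial_iv_j,\qquad a_i\partial_i^2\phi=\sum_{j>i}n^{i-j}w_j\partial_i^2v_j.$$

Moreover $\Theta=I+O(1/n)$. Therefore

$$\big|\mathcal L\phi+\langle\Theta u,A\nabla\phi\rangle-(1-\Xi_v)\big|\le\frac{C_v}{n}(1+|w|^2).$$

By (3.4) and Hölder's inequality, $1\le\Upsilon(\|\Xi_v\|_p+C_v'/n)$. Now let $n\to\infty$.

For two triangular fields, orthogonality gives $\|\langle v-v',w\rangle\|_2=\|v-v'\|_2$. Thus $\|\Xi_v-\Xi_{v'}\|_p\le(1+c)\|v-v'\|_2$, and the general case follows by density. ∎

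It remains to make $\Xi_v$ small. We read the coordinates, from slowest to fastest, as the steps of a random walk, and stop the walk at a square-root boundary. The error is then spread evenly over the coordinates that were read.

*Proof of Theorem 3.2.* **Lower bound.** We may assume $\Upsilon<\infty$. Fix $b>\max\{c,z_p\}$; smaller $b$ do not contribute to $\Lambda$. For a Brownian motion $B$, let

$$\tau=\inf\{t:1+B_t=b\sqrt t\},$$

which is almost surely finite. Up to time $\tau$ we have $1+B_t\ge b\sqrt t$, so Lemma 3.1(iii) gives

$$1=\mathbb E\,U(\tau\wedge T,1+B_{\tau\wedge T})\ge h_p(b)\,\mathbb E(\tau\wedge T)^{p/2}.$$

Hence $\mathbb E\tau^{p/2}\le1/h_p(b)$.

Fix an integer $T$, a mesh $\delta=2^{-m}$ and the dimension $d=T/\delta$. Let $\tau_m$ be the first time in $\delta\mathbb N$ at which $1+B_t<b\sqrt t$, capped at $T$. Put

$$w_j=\delta^{-1/2}(B_{j\delta}-B_{(j-1)\delta}),\qquad v_j=\sqrt\delta\,\mathbf 1_{\{\tau_m\ge j\delta\}}.$$

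Then $w\sim\mathrm N(0,I)$, the field $v$ is a triangular function of $w$, and $\Xi_v=1+B_{\tau_m}-c\sqrt{\tau_m}$.

By the strong Markov property, the path goes strictly below the boundary at times arbitrarily soon after $\tau$. So $\tau_m\to\tau\wedge T$ almost surely, and $B_{\tau_m}\to B_{\tau\wedge T}$ in $L^2$. Next, as $T\to\infty$, the Burkholder–Davis–Gundy inequality gives $B_{\tau\wedge T}\to B_\tau$ in $L^p$. Lemma 3.6 therefore yields

$$1\le\Upsilon^p\,\mathbb E\big|1+B_\tau-c\sqrt\tau\big|^p=\Upsilon^p(b-c)^p\,\mathbb E\tau^{p/2}\le\Upsilon^p\frac{(b-c)^p}{h_p(b)}.$$

This proves $\Upsilon^p\ge\Lambda$.

**Upper bound.** We may assume $\Lambda<\infty$. Then $h_p\le0$ on $[0,c]$, and homogeneity and continuity give

$$U(s^2,x)\le\Lambda\,(x-cs)_+^p\qquad\text{for all }s,x\ge0.$$

For $g\not\equiv0$ as in Lemma 3.5, it follows that $c\|A\nabla\phi\|_p\le\|g\|_p-\Lambda^{-1/p}\bar g$.

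Let $f$ be the density of a limit law. The function $\phi$ has bounded derivatives and solves $-\mathcal L\phi=g-\bar g$. By (3.3) and Hölder's inequality,

$$\int fg\,d\mu^*\le\bar g+\|f\|_q\big(\|g\|_p-\Lambda^{-1/p}\bar g\big).$$

By Lemma 3.4 this extends to all nonnegative $g\in L^p$. For $g=f^{q-1}$ the left side equals $\|f\|_q\|g\|_p$. Cancelling this term gives $\|f\|_q^p\le\Lambda$.

Finally, $\Lambda<\infty$ if and only if $c<z_p$, by Lemma 3.1(i) together with $h_p'(z_p)>0$ and $p>1$. For $p=2$ and $c<1$, the maximizer is $b=1/c$ and $\Lambda=1/(1-c^2)$. ∎

### 3.3 Consequences for Rare Events

For $\varepsilon<1/2$, define $q^*(\varepsilon)=\sup\{q\ge2:\ z_{q/(q-1)}>\sqrt{2\varepsilon}\}$.

**Corollary 3.7.** Let $0<\varepsilon<1/2$. Then $q^*(\varepsilon)$ is finite, and $q^*(\varepsilon)\sim\sqrt{\pi/(4\varepsilon)}$ as $\varepsilon\to0$. Consider the inequality

$$\mu(E)\le C\mu^*(E)^\alpha,\qquad 0<\alpha<1,$$

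required for all Gaussian problems, limit laws and Borel sets $E$. It holds with some $C=C(\varepsilon,\alpha)$ if $\alpha<1-1/q^*(\varepsilon)$. It fails for every $C$ if $\alpha>1-1/q^*(\varepsilon)$.

*Proof.* The claims about $q^*$ follow from Lemma 3.1(i). Since $\mathcal R_q$ increases with $q$, its worst case is finite for $q<q^*$ and infinite for $q>q^*$. The positive statement now follows from (1.2). Conversely, the inequality implies $\mu^*(f>t)\le(C/t)^{1/(1-\alpha)}$. This bounds $\mathcal R_q$ uniformly for all $q<1/(1-\alpha)$, so $1/(1-\alpha)\le q^*$. ∎

## 4 Bounds for Non-Smooth Targets

### 4.1 Nonasymptotic and Asymptotic Bounds

We show that non-smooth targets cannot be much worse than Gaussian ones. Let $p_-<1<p_+$ be the two solutions of

$$p-1-\log p=\varepsilon.$$

Set $\Phi(r)=r\log r-r+1$, and note that $0\le\Phi(r)\le(r-1)^2$. Define

$$C_p=\frac{(p-1)^2}{\Phi(p)}\ge1,\qquad T_p(b)=C_p^{1-1/p}\,b^{1/p}.$$

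As $\varepsilon\to0$, we have $p_\pm=1\pm\sqrt{2\varepsilon}+O(\varepsilon)$ and $C_{p_\pm}\to2$. Finally, let

$$M^2=\max_{0\le k\le K}\mathbb E\max\{|Y^{k+1}|^2,|\nabla G(Z^k)|^2\},\qquad\eta=\frac{\mathcal W_2^2(\mu^0,\mu^*)}{\gamma K}+\gamma(4Ld+3M^2)+\frac\varepsilon K.$$

If $G$ is Lipschitz, then $M$ is at most its Lipschitz constant. If $\lambda_F>0$, then $M$ is bounded by Lemma 2.2.

**Theorem 4.1.** Under Assumption 2.1, every run of (2.1) satisfies $\mathrm{KL}(\bar\rho^K,\mu^*)\le\varepsilon+\eta$. Moreover, for every Borel set $E$,

$$T_{p_-}(\mu^*(E))-\frac\eta{|\log p_-|}\ \le\ \bar\rho^K(E)\ \le\ T_{p_+}(\mu^*(E))+\frac\eta{\log p_+}.$$

The usual analysis compares the iterates with $\mu^*$ and pays $\varepsilon$ for all of the mass. We compare them with their projections onto

$$\mathcal K_t=\{\nu\in\mathcal P_2:\nu\le t\mu^*\}\quad(t\ge1),\qquad\mathcal K_t=\{\nu\in\mathcal P_2:\nu\ge t\mu^*\}\quad(0<t\le1),$$

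and pay only for the mass that the projection moves. This takes two lemmata. For upper constraints, the first is essentially contained in [12].

**Lemma 4.2.** Let $\rho\in\mathcal P_2$ be absolutely continuous and $t>0$. Then $\rho$ has a $\mathcal W_2$-nearest point $\nu\in\mathcal K_t$. For an optimal coupling $(Z,Z')$ of $\rho$ and $\nu$, there is a Borel set $D$ such that $\nu=t\mu^*$ on $D$ and, almost surely, either $Z=Z'$ or both $Z,Z'\in D$. In particular,

$$\nu=\rho\ \text{ on }D^c,\qquad\mathbb P(Z\ne Z')\le\rho(D)=t\mu^*(D).$$

*Proof.* A nearest point exists because $\mathcal K_t$ contains $\mu^*$, its constraint is weakly closed, $\mathcal W_2$-balls are tight, and $\mathcal W_2$ is weakly lower semicontinuous. For $t=1$ take $D=\mathbb R^d$.

Otherwise let $\sigma=|\nu-t\mu^*|$ and let $\Pi$ be the optimal plan. We claim that if $(z,z')\in\operatorname{supp}\Pi$ and $z\ne z'$, then $\sigma$ vanishes on the open ball $\{y:\langle z-y,z'-y\rangle<0\}$.

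Let $t>1$, and suppose this ball contains some $y\in\operatorname{supp}\sigma$. Then $|z-y|<|z-z'|$. Redirect a small part of the mass of $\Pi$ near $(z,z')$ to the unused capacity $\sigma$ near $y$. This keeps the constraint and lowers the cost, a contradiction.

Let $t<1$. Replacing the subplan $\frac{d\sigma}{d\nu}(z')\,\Pi$ by the diagonal plan on its first marginal keeps the constraint. By optimality, this subplan is already diagonal. Hence $\sigma\le\rho$, and $(y,y)\in\operatorname{supp}\Pi$ for all $y\in\operatorname{supp}\sigma$. The support of an optimal plan is monotone, so $\langle z-y,z'-y\rangle\ge0$. This proves the claim.

In both cases $\nu$ and $\sigma$ are absolutely continuous. Let $D=\{d\sigma/dx=0\}$. The points $z,z'$ lie on the boundary of the ball above, so neither is a Lebesgue density point of $D^c$. Almost every point of $D^c$ is such a density point. Thus $Z,Z'\in D$ almost surely on $\{Z\ne Z'\}$. ∎

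Let $\Omega=\{0,\dots,K-1\}\times\mathbb R^d$, let $\mathsf P$ be the product of the uniform law and $\mu^*$, and let $f(k,\cdot)=d\rho^k/d\mu^*$.

**Lemma 4.3.** For every $t>0$ there is $\Omega_t\subseteq\Omega$, with $\Omega_1=\Omega$, such that

$$m_t:=\int_{\Omega_t}f\,d\mathsf P=t\,\mathsf P(\Omega_t),\qquad\int_{\Omega_t}f\log\frac ft\,d\mathsf P\le\varepsilon m_t+\eta.$$

Almost everywhere outside $\Omega_t$, we have $f\le t$ if $t>1$ and $f\ge t$ if $t<1$.

*Proof.* Write $\mathcal E_G(\nu)=\int G\,d\nu$ and $\mathcal F(\nu)=\int(F+\log\frac{d\nu}{dx})\,d\nu$, so that $\mathrm{KL}(\cdot,\mu^*)=\mathcal F+\mathcal E_G$. Let $\mu^k=\operatorname{Law}(X^k)$. We use the standard estimate for a gradient step followed by a diffusion step [2, Lemmas 3–5]: for $\gamma\le1/L$ and every $\nu\in\mathcal P_2$ of finite entropy,

$$\mathcal W_2^2(\rho^k,\nu)\le\mathcal W_2^2(\mu^k,\nu)+2\gamma\big(\mathcal F(\nu)-\mathcal F(\rho^k)\big)+2Ld\gamma^2.\tag{4.1}$$

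Apply Lemma 4.2 to $\rho^k$. This gives $\nu^k$, $D^k$ and a coupling $(Z,Z')$, which we realize with $Z=Z^k$. The density of $\nu^k$ is bounded, so its entropy is finite. Put $\Delta_k=\mathcal W_2^2(\rho^k,\nu^k)$. With $X=X^{k+1}$ and $Y=Y^{k+1}$,

$$\begin{aligned}|X-Z'|^2&=|Z-Z'|^2+2\gamma\langle Y,Z'-X\rangle-\gamma^2|Y|^2\\&\le|Z-Z'|^2+2\gamma\big(G(Z')-G(Z)+\varepsilon\big)+\gamma^2|\nabla G(Z)|^2.\end{aligned}$$

Here we used $Y\in\partial_\varepsilon G(X)$ and $G(X)\ge G(Z)-\gamma\langle\nabla G(Z),Y\rangle$. On $\{Z=Z'\}$ we use instead the identity $|X-Z'|^2=\gamma^2|Y|^2$, which contains no $\varepsilon$. Taking expectations,

$$\mathcal W_2^2(\mu^{k+1},\nu^k)\le\Delta_k+2\gamma\big(\mathcal E_G(\nu^k)-\mathcal E_G(\rho^k)+\varepsilon\rho^k(D^k)\big)+\gamma^2M^2.\tag{4.2}$$

Since $\mu^*$ and $\nu^k$ belong to $\mathcal K_t$, we have $\Delta_0\le\mathcal W_2^2(\rho^0,\mu^*)$ and $\Delta_{k+1}\le\mathcal W_2^2(\rho^{k+1},\nu^k)$. Define

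$$\Sigma=\sum_{k<K}\big[\mathrm{KL}(\rho^k,\mu^*)-\mathrm{KL}(\nu^k,\mu^*)-\varepsilon\rho^k(D^k)\big].$$

Applying (4.1) and (4.2) and summing gives

$$\Delta_K+2\gamma\Sigma\le\mathcal W_2^2(\mu^0,\mu^*)+2\gamma\big(\mathcal F(\mu^*)-\mathcal F(\rho^K)\big)+K\gamma^2(4Ld+M^2).$$

Let $\delta=\mathcal W_2(\rho^K,\mu^*)$. Nonnegativity of the KL divergence and convexity of $G$ give

$$\mathcal F(\mu^*)-\mathcal F(\rho^K)\le\mathcal E_G(\rho^K)-\mathcal E_G(\mu^*)\le M\delta.$$

Since $2\gamma M\delta\le2K\gamma^2M^2+\delta^2/(2K)$, we obtain

$$\Delta_K+2\gamma\Sigma\le\beta+\frac{\delta^2}{2K},\qquad\beta:=\mathcal W_2^2(\mu^0,\mu^*)+K\gamma^2(4Ld+3M^2).$$

For $t=1$ we have $\Delta_K=\delta^2$ and $\Sigma\ge-K\varepsilon$, so $\delta^2/2\le\beta+2\gamma K\varepsilon$. Inserting this for general $t$ gives $2\gamma\Sigma\le2\beta+2\gamma\varepsilon$, that is, $\Sigma/K\le\eta$.

By Lemma 4.2,

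$$\mathrm{KL}(\rho^k,\mu^*)-\mathrm{KL}(\nu^k,\mu^*)=\int_{D^k}f\log(f/t)\,d\mu^*.$$

So $\Omega_t=\bigcup_{k<K}\{k\}\times D^k$ has all the stated properties. ∎

*Proof of Theorem 4.1.* The KL bound follows from Lemma 4.3 with $t=1$ and convexity.

Fix $p\in\{p_-,p_+\}$. Let $\Phi_p(r)=\Phi(r)$ if $(p-1)(r-1)>0$, and $\Phi_p(r)=0$ otherwise. This function is convex and nonnegative. Define

$$J(s)=\int s\,\Phi_p(f/s)\,d\mathsf P,\qquad\text{so that}\qquad(p-1)sJ'(s)=-\int\big[(p-1)(f-s)\big]_+d\mathsf P.$$

Let $t=e^{(p-1)\theta}$ with $\theta\ge0$, and let $s=t/p$. Lemma 4.3 and the equation defining $p$ give

$$\int_{\Omega_t}s\,\Phi(f/s)\,d\mathsf P\le\eta+m_t\Big(\varepsilon+\log p-1+\frac1p\Big)=\eta+(p-1)\int_{\Omega_t}(f-s)\,d\mathsf P.\tag{4.3}$$

Outside $\Omega_t$, either $\Phi_p(f/s)=0$, or $r=f/s$ lies between $1$ and $p$. In the second case, $\Phi(r)\le(r-1)^2\le(p-1)(r-1)$. Adding the two regions gives

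$$J(s)+(p-1)sJ'(s)\le\eta.$$

In the variable $\theta$ this reads $J+dJ/d\theta\le\eta$. At $\theta=0$, inequality (4.3) gives $J\le\eta+(p-1)^2/p$. Therefore

$$J(t/p)\le\eta+\frac{(p-1)^2}p\,t^{-1/(p-1)}.\tag{4.4}$$

Let $b=\mu^*(E)$; the case $b=0$ is trivial. On $\{0,\dots,K-1\}\times E$, bound $\Phi_p$ from below by its tangent at $p$. Elsewhere bound it by zero. This yields

$$J(t/p)\ge\frac{bt\,\Phi(p)}p+(\log p)\big(\bar\rho^K(E)-bt\big).$$

Choose $t=(C_p/b)^{1-1/p}$, which has $\theta\ge0$ because $C_p\ge1\ge b$. Then $bt=T_p(b)$ and $bt\,\Phi(p)=(p-1)^2t^{-1/(p-1)}$. Comparison with (4.4) leaves

$$(\log p)\big(\bar\rho^K(E)-T_p(b)\big)\le\eta.$$

The two choices of $p$ give the two bounds. ∎

**Corollary 4.4.** Let Assumption 2.1 hold with $\lambda_F>0$. Every limit law satisfies $\mathrm{KL}(\mu,\mu^*)\le\varepsilon$, and for $1<q<p_+/(p_+-1)$,

$$\mathcal R_q(\mu,\mu^*)\le-\log p_+-\frac{\log\big(1-(q-1)(p_+-1)\big)}{q-1}.\tag{4.5}$$

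**Remark 4.5.** By Talagrand's inequality, the KL bound recovers the term $2\varepsilon/\lambda_F$ in (1.1). For fixed $q$, the right side of (4.5) is $q\varepsilon+o(\varepsilon)$, which matches a constant shift of a Gaussian. For $\varepsilon<1/2$, the critical order of the whole class lies between

$$\frac{p_+}{p_+-1}\sim\frac1{\sqrt{2\varepsilon}}\qquad\text{and}\qquad q^*(\varepsilon)\sim\sqrt{\frac\pi2}\cdot\frac1{\sqrt{2\varepsilon}}.$$

*Proof of Corollary 4.4.* Along the runs defining $\mu$, Lemma 2.2 gives $\eta\to0$. The KL bound follows by lower semicontinuity.

Let $p=p_+$, and define $J_\mu$ like $J$, using $d\mu/d\mu^*$ and $\mu^*$. Convex superlinear integral functionals are weakly lower semicontinuous. Together with Jensen's inequality in $k$, this shows that $J_\mu$ satisfies (4.4) with $\eta=0$ for $t\ge1$. For $s\le1/p$, the KL bound gives $J_\mu(s)\le\varepsilon-\log s-1+s$.

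Both bounds are equalities for the density $f_0(x)=x^{1/p-1}/p$ on $(0,1)$. Furthermore, for every $y\ge0$,

$$y^q=q(q-1)^2\int_0^\infty s^{q-1}\Phi_p(y/s)\,ds.$$

Integrating the bounds on $J_\mu$ against $s^{q-2}ds$ therefore gives

$$\int\Big(\frac{d\mu}{d\mu^*}\Big)^qd\mu^*\le\int_0^1f_0^q\,dx=\frac{p^{1-q}}{1-(q-1)(p-1)}.\qquad∎$$

### 4.2 Time Averaging Is Necessary

Estimate (1.1) holds at every iteration, whereas Theorem 4.1 concerns averages. This restriction cannot be removed. The example below uses one time window per spectral scale, a mechanism that also appears in [9, 10] and, for diffusion models, in [15].

**Proposition 4.6.** Let $\varepsilon>0$ and $d\ge1$, and consider (3.5) with $a_j=2^j$ and $X^0=0$. Let $\gamma=1/n$, where $n$ is any sufficiently large multiple of $2^d$. Then there are deterministic admissible errors such that, at every positive multiple $k$ of $n$, the laws of $X^k$ and $Z^k$ have total variation distance at least $1-e^{-\varepsilon d/196}$ from $\mu^*$.

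*Proof.* For $0\le k<n$, let $u^k=c\,e_j$ if $1-k/n\in(2^{-j},2^{1-j}]$ for some $j\le d$, and $u^k=0$ otherwise. Extend this sequence periodically.

Put $r_j=(1-\gamma)/(1+\gamma(a_j-1))$. By (3.6), the variables $\sqrt{a_j}X^k_j$ are independent Gaussians with variances at most $2/(2+\gamma(a_j-2))\le1$. Their means obey

$$m_j^{k+1}=r_jm_j^k+(1-r_j)\sqrt{1-1/a_j}\;u_j^k.$$

At positive multiples $k$ of $n$, it follows that

$$m_j^k\ge\frac c{\sqrt2}\big(r_j^{n/a_j}-r_j^{2n/a_j}\big)\ \xrightarrow[n\to\infty]{}\ \frac c{\sqrt2}(e^{-1}-e^{-2})>\frac c7.$$

Let $\ell(x)=d^{-1/2}\sum_j\sqrt{a_j}x_j$. Under $\mu^*$ it is standard normal. For large $n$, the variable $\ell(X^k)$ has mean at least $c\sqrt d/7$ and variance at most one. The half-space $\{\ell>c\sqrt d/14\}$ thus separates the two laws, with both error probabilities at most $\frac12e^{-\varepsilon d/196}$.

Passing to $Z^k$ changes means and variances by $O(\gamma)$, which the strict inequality above absorbs. ∎

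## 5 Conclusion

For time-averaged laws in the small-step limit, and for the strongly convex problems considered here, the duality gap criterion of [1] controls Rényi divergences up to order $\Theta(\varepsilon^{-1/2})$. The bounds depend neither on the dimension nor on the regularizer. Gaussian targets show that no such guarantee holds at higher orders, and for them the worst case is exactly (3.1). Uniform control of a large order $q$ thus requires, and is achieved by, a tolerance of order $q^{-2}$.

The examples use adversarial errors and very ill-conditioned targets, and we do not claim that a particular inner solver produces them. The exact critical order for non-Gaussian targets and the extension to hard constraints remain open.

## References

[1] M. J. Ehrhardt, L. Kuger, C.-B. Schönlieb. Proximal Langevin sampling with inexact proximal mapping. arXiv:2306.17737.

[2] A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *J. Mach. Learn. Res.* 20 (2019).

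[3] A. Salim, P. Richtárik. Primal dual interpretation of the proximal stochastic gradient Langevin algorithm. *NeurIPS* (2020).

[4] M. Benko, I. Chlebicka, J. Endal, B. Miasojedow. Langevin Monte Carlo beyond Lipschitz gradient continuity. arXiv:2412.09698.

[5] M. Renaud, V. De Bortoli, A. Leclaire, N. Papadakis. From stability of Langevin diffusion to convergence of proximal MCMC for non-log-concave sampling. arXiv:2505.14177.

[6] S. Ghaderi, A. Kabgani, Y. Moreau, M. Ahookhosh. Speeding up nonsmooth Bayesian MCMC sampling via inexact proximal unadjusted Langevin algorithm. arXiv:2605.17306.

[7] K. Y. Yang, A. Wibisono. Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512.

[8] V. I. Bogachev, E. D. Kosov, A. V. Shaposhnikov. Regularity of solutions to Kolmogorov equations with perturbed drifts. arXiv:2104.04674.

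[9] E. Dolera, E. Priola. A counterexample to $L^\infty$-gradient type estimates for Ornstein–Uhlenbeck operators. arXiv:2210.06347.

[10] S. Lu, X. Yang, Y. Li. A sharp Hölder threshold for uniqueness in stochastic evolution equations with singular drift. arXiv:2612.49936.

[11] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.* 43 (1976).

[12] G. De Philippis, A. R. Mészáros, F. Santambrogio, B. Velichkov. BV estimates in optimal transportation and applications. *Arch. Ration. Mech. Anal.* 219 (2016).

[13] F. W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.* 130 (1973).

[14] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Sharp Gaussian divergence and Bernstein–Markov inequalities. arXiv:2609.32851.

[15] G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.
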